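# Piecewise Linear Homeomorphisms: The Cost of Fitting Data in Three or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise linear homeomorphism (PLH) of the cube is stored as a face-to-face triangulation together with the images of its vertices. We determine, up to constant factors in each fixed dimension $d\ge3$, how many simplices are needed to fit $N$ input-output pairs with distinct interior inputs and distinct interior outputs. In the plane, exact interpolation is known to need $\Theta(N^2)$ triangles in the worst case. We show that for $d\ge3$: i) the worst case number of simplices is $\Theta(N\log N)$ for exact interpolation, and $\Theta(N\log\min(N,1/\epsilon))$ for root mean squared error $\epsilon$, once $N$ and $1/\epsilon$ exceed a constant; ii) order $N\log N$ is also necessary, with high probability, to interpolate independent samples from any bounded joint density; and iii) every $\alpha$-Hölder map of the cube into itself, invertible or not, lies within $O((\log n/n)^{\alpha/d})$ in $L_2$ of a PLH with $n$ simplices. The second result rests on a volume bound for semialgebraic families of configurations of distinct points.

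## 1 Introduction

Many problems in learning and control call for a change of coordinates, that is, a map that agrees with data and has a continuous inverse. Groff, Koditschek and Khargonekar [1] proposed piecewise linear homeomorphisms for this purpose, since such a map is inverted by exchanging its two lists of vertices. Their experiments on the interval suggested that little accuracy is lost in return, and they closed by calling for a multidimensional theory. A basic question for that theory concerns capacity: how large must an invertible representation be to reach a given accuracy?

On the interval, invertibility is a rigid constraint, because the data must be monotone. In higher dimensions any finite pairing of distinct interior points extends to a homeomorphism, and the constraint appears instead as a cost. A continuous piecewise linear map interpolates $N$ pairs with $O(N)$ simplices: take a function of one generic linear coordinate. A planar homeomorphism may need order $N^2$.

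In this paper we find the cost in all remaining dimensions, using the two settings and the squared error criterion of [1]. In the "estimation" setting, where a finite data set is given, invertibility raises the cost of interpolation from order $N$ to order $N\log N$ in every fixed dimension $d\ge3$. A third dimension thus removes almost all of the planar penalty, while further dimensions do not change its order. The logarithm is needed even for random data with any bounded joint density. For approximate fitting, the worst case number of simplices is proportional to the number of output bits to be reproduced, up to $\log N$ bits per pair. In the "approximation" setting, where the target can be evaluated anywhere, PLH attains the usual rate of unconstrained interpolation for Hölder self-maps of the cube, up to a logarithm.

Throughout, homeomorphisms map the cube onto itself, and we count the simplices of a face-to-face triangulation. The lower bounds depend on this convention, as explained at the end of §2.2.

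### 1.1 Background Literature

The multidimensional vertex representation is used in the minvar algorithm [2], for which local convergence is known. Saalfeld [3] raised the planar interpolation problem in connection with cartography. Souvaine and Wenger [4] give an $O(N^2)$ construction, and the matching lower bound appears there and in Pach, Shahrokhi and Szegedy [5]. We know of no earlier superlinear lower bound or near-linear upper bound for $d\ge3$.

Brenier and Gangbo [6] show that general maps can be approximated in $L_p$ by diffeomorphisms when $d\ge2$. Geshkovski and Ruiz-Balet [7] give constructive $L_p$ approximations of diffeomorphisms by neural flows. David, Romney and Schul [8] approximate bi-Lipschitz maps on large sets by piecewise affine homeomorphisms. Our Theorem 4 supplies a near-linear simplex count, relative to the sampling grid, without assuming that the target is invertible.

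Our construction borrows the hierarchy of merge sort and range trees [9]. A comparable logarithm occurs when graphs are routed in three-page books [10]. The elementary moves in §2.1 are standard piecewise linear topology [11], with the simplices counted. The lower bounds use the exponential bound of Adiprasito and Benedetti [12] on geometric triangulations, Ben-Or's form [13] of the Milnor–Thom bound, and Vitushkin's method of counting cubes by components of slices (see [14]). Ben-Or's $N\log N$ bound for element distinctness uses the fact that points on a line cannot change order without colliding, and we use the same fact for our worst case bound. It is unavailable for random points in a cube, whose configuration space is connected. Theorem 3 replaces it.

## 2 Merge Algorithm

### 2.1 Notation

Fix $d\ge2$ and let $\mathcal I=[0,1]^d$. The letter $C$ denotes constants depending only on $d$. A *triangulation* is a finite geometric simplicial complex with union $\mathcal I$, and its *cells* are its closed $d$-simplices. Let PLH be the set of homeomorphisms of $\mathcal I$ onto itself that are affine on the cells of some triangulation, and let $\#h$ be the least number of cells needed for $h$. The *support* of $h$ is the closure of the set of points it moves. We call $h$ *simple* if $\#h\le C$ and its support lies in the interior of $\mathcal I$.

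A *data set* $\mathcal Z=\{(x_i,y_i)\}_{i=1}^N$ has distinct inputs $x_i$ and distinct outputs $y_i$, all interior to $\mathcal I$. We write

$$\operatorname{err}(h,\mathcal Z)=\Big(\frac1N\sum_{i=1}^N|h(x_i)-y_i|^2\Big)^{1/2}.$$

A *division* is a finite partition of $\mathcal I$ into relatively open convex polytopes, its *members*, such that the closure of each member is a union of members. Choose a center in each member. Coning from the centers in order of increasing dimension gives the *derived triangulation*. Its cells correspond to chains of members of dimensions $0,\dots,d$, each in the closure of the next. For example, intersecting the open simplices of two triangulations gives a division, from which

$$\#(g\circ h)\le C\,\#g\,\#h.\tag{1}$$

Clearly $\#h^{-1}=\#h$.

**Lemma 1** *Suppose $g$ is affine with positive determinant on each cell of a triangulation, and moves each vertex within the open face of $\mathcal I$ containing it. Then $g\in$ PLH.*

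*Proof.* The map preserves each closed face of $\mathcal I$, so it extends to $\mathbb R^d$ by reflections in the facets. The extension has bounded displacement, hence degree one. It is therefore onto, and since all determinants are positive, a generic point has exactly one preimage.

Suppose $y$ has two preimages. Fibers are finite, so we can surround these two points by disjoint closed balls containing no other preimage. The degree over $y$ on either ball counts the preimages in that ball of any generic point near $y$. It is positive, because the image of the ball contains such points. Generic points near $y$ then have two preimages, a contradiction. ∎

**Lemma 2** *Let $B,B'$ be axis-parallel boxes interior to $\mathcal I$. Each of the following can be done by a simple map.*

*(a) Send $B$ onto $B'$ by a translation and a positive scaling of each coordinate.*

*(b) Agree on $B$ with a given affine map sufficiently close to the identity.*

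*(c) If $B$ is a cube concentric with $\mathcal I$, agree on $B$ with a given orientation preserving symmetry of $\mathcal I$.*

*(d) Send the start of an interior path of at most three segments to its end, with support in a given neighborhood of the path.*

*Proof.* For (a), take a slightly smaller cube $\mathcal I'$ with $B,B'$ in its interior. Divide it into the open faces of $B$, the proper open faces of $\mathcal I'$, and the open frusta joining corresponding proper faces. Do the same for $B'$. Match the derived triangulations, centering the faces of boxes at their midpoints, and extend by the identity.

For (b), apply the affine map to those vertices of this triangulation that lie in $B$, and use Lemma 1.

For (c), write the symmetry as a product of boundedly many small rotations. Apply (b) to each on the concentric cube of side $1/2$. The composition agrees with the symmetry on the inscribed ball. Conjugate it by a map from (a) that shrinks $B$ concentrically into that ball.

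For (d), enclose each segment $[p,q]$ in the interior of a thin $d$-simplex. Map the cone from $p$ over the boundary of this simplex to the cone from $q$, and compose these maps. ∎

The estimate (1) is too wasteful for a composition of many maps. The next lemma takes its place.

**Lemma 3** *Let $T$ be a triangulation with $n$ cells. Let $g_1,g_2,\dots,g_k$ be simple maps such that no cell of $T$ meets the supports of two of them. Then their composition is affine on the cells of a subdivision of $T$ with at most $Cn$ cells.*

*Proof.* Let $T'$ be the barycentric subdivision. Define $\mu_i$ to be affine on the simplices of $T'$, equal to $1$ at the barycenters of the closed simplices of $T$ that meet the support of $g_i$, and equal to $0$ at the other vertices. Then $\mu_i$ is positive on that support. Choose $\theta\in(0,1)$ so that $\mu_i>\theta$ there for every $i$. On each cell of $T$, at most one $\mu_i$ is not identically zero.

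Each $g_i$ is affine on the open faces $\varphi$ of an arrangement of at most $C$ hyperplanes. As $\tau$ ranges over the open simplices of $T'$, the nonempty sets

$$\tau\cap\Big\{\sum_i\mu_i<\theta\Big\},\qquad \tau\cap\{\mu_i=\theta\}\cap\varphi,\qquad \tau\cap\{\mu_i>\theta\}\cap\varphi$$

form a division with at most $C$ members in each cell of $T$. Here $\varphi$ is taken from the arrangement for $g_i$. The composition is the identity on sets of the first kind and equals $g_i$ on the others. Take the derived triangulation. ∎

### 2.2 Algorithm

Let $d\ge3$, and write points as $(s,t,z,u)$ with $u\in[0,1]^{d-3}$. The algorithm receives distinct interior inputs $x_1,\dots,x_N$, interior targets $y_1,\dots,y_N$ taking $K\le N$ distinct values, and a tolerance $\eta>0$.

The idea is to push each input along a wire of three segments. By Lemma 3, we need only a small triangulation in which no cell meets two wires. Planes of constant $s$ separate the wires near the inputs, and planes of constant $t$ separate the target values. Placing these two families against each other would create $NK$ crossings, so we pass from one to the other in about $\log K$ layers.

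**Merge Algorithm**

1. Using Lemma 2(a,b) on each side, arrange that the inputs have $z<1/3$ and distinct $s$ coordinates, and that the $K$ target values have $z>2/3$ and distinct $t$ coordinates. Put $m_i=(s(x_i),t(y_i))$.
2. Cut the $t$ axis into $K$ intervals, each with the $t$ coordinate of one target value in its interior. Put $L=\lceil\log_2 2K\rceil$. For $k=0,\dots,L$, group the intervals consecutively, $2^{L-k}$ at a time, with the last group possibly smaller. This cuts the $(s,t)$ square into the *strips of level $k$*.
3. Cut each strip by segments of constant $s$ into rectangles, each containing exactly one $m_i$, in its interior. Let $\mathcal R_k$ be the set of $N$ rectangles of level $k$. Let $\mathcal R_{L+1}$ be the set of uncut strips of level $L$.
4. Choose $0=z_0<z_1=\frac13<\dots<z_{L+1}=\frac23<z_{L+2}=1$. Fill *layer $k$* with the boxes $R\times[z_k,z_{k+1}]\times[0,1]^{d-3}$, $R\in\mathcal R_k$.
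5. With $u_0$ the center of $[0,1]^{d-3}$, draw the wires
$$x_i\to(m_i,\tfrac13,u_0)\to(m_i,\tfrac23,u_0)\to y_i.$$
If $K<N$, stop each wire just short of $y_i$.
6. Push along each wire in a thin neighborhood by Lemma 2(d). Compose these maps and undo step 1.

**Proposition 1** *With sufficiently thin neighborhoods and close stopping points, the algorithm gives $h\in$ PLH, equal to the identity on the boundary, with $\#h\le CN\log 2K$ and $|h(x_i)-y_i|<\eta$ for all $i$. If $K=N$, then $h(x_i)=y_i$.*

*Proof.* By (1), step 1 costs a constant factor. The assertions about values follow from the construction and continuity.

Let $P_k$ be the planar division whose members are the corners of the rectangles in $\mathcal R_k$, the open segments into which all these corners cut the sides, and the open rectangles. It has at most $4N$ vertices. Any further vertex in the overlay of $P_{k-1}$ and $P_k$ is a crossing of a cut of level $k-1$ with a strip boundary of level $k$. A strip splits into at most two strips at the next level, so each cut has at most one crossing. The overlay therefore has at most $9N$ vertices.

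Use $P_k\times(z_k,z_{k+1})$ inside layer $k$, the overlay at each interface, and $P_0,P_{L+1}$ at the bottom and top. Taking products with the open faces of $[0,1]^{d-3}$ gives a division of $\mathcal I$ with $O(NL)$ vertices. Its members are axis-parallel boxes. A member of dimension $j$ thus lies in the closure of at most $2(d-j)$ members of dimension $j+1$, one for each normal coordinate direction. The derived triangulation $T$ consequently has $O(NL)$ cells. In forming $T$, choose the center of each box of layer $L+1$ to be the target value it contains.

Each closed box of layers $0,\dots,L$ meets exactly one wire. If $K=N$, the same holds in layer $L+1$. Otherwise, a cell of that layer is a cone from a target value over a boundary simplex $\sigma$ of its box. Since the wires omit the apex, wire $i$ meets this cone only if $(m_i,\frac23,u_0)\in\sigma$. In that case $\sigma$ lies in the bottom facet and is also a face of a cell of layer $L$, which meets at most one wire.

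Thus no cell of $T$ meets two wires. The same is true of sufficiently thin neighborhoods of the wires, and Lemma 3 applies. ∎

The middle layers serve only to make the pieces meet face to face. When $K=N$, deleting them and joining the top and bottom layers leaves $2N$ boxes, each meeting one wire. This gives an interpolant that is affine on $O(N)$ convex pieces. The lower bounds below concern triangulations, which the vertex representation requires.

### 2.3 Analytical Results for the Estimation Problem

Let $n_d(N,\epsilon)$ be the least $n$ such that every data set of $N$ pairs admits $h\in$ PLH with $\#h\le n$ and $\operatorname{err}(h,\mathcal Z)\le\epsilon$. The Merge Algorithm attains this number up to a constant factor.

**Theorem 1** *Let $d\ge3$. There are $c,C,R_0>0$, depending only on $d$, such that whenever $\epsilon\ge0$ and $R=\min(N,1/\epsilon)\ge R_0$,*

$$cN\log R\ \le\ n_d(N,\epsilon)\ \le\ CN\log R.$$

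*In particular, $n_d(N,0)=\Theta(N\log N)$. The upper bound is attained by maps fixing the boundary.*

Random data are as costly as the worst data, even when a polynomially small error is allowed.

**Theorem 2** *Let $d\ge2$ and $\gamma>0$. Draw $N$ pairs independently from a distribution on $\mathcal I\times\mathcal I$ with density at most $\beta$. There is $c=c(d,\gamma)>0$ such that, for $N\ge N_0(d,\gamma,\beta)$, with probability at least $1-N^{-cN}$ every $h\in$ PLH with $\operatorname{err}(h,\mathcal Z)\le N^{-\gamma}$ satisfies $\#h\ge cN\log N$.*

The reason for both lower bounds is that a triangulation certifies, by few polynomial conditions, that the points it carries are distinct. Say that a set has *size at most $m$* if it is a coordinate projection of the solution set of a system of polynomial equations and weak or strict inequalities of degree at most $d$, in which the number of variables plus the number of inequalities is at most $m$. Projecting, fixing coordinates and imposing linear equations do not increase size. We will show that a short certificate of distinctness covers very few configurations.

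**Theorem 3** *For $d\ge2$ and $\delta\in(0,1)$ there is $\Lambda=\Lambda(d,\delta)$ with the following property. If $S\subset\mathcal I^N$ has size at most $m$, and every configuration in $S$ consists of $N$ distinct points, then*

$$\operatorname{vol}S\le e^{\Lambda m}N^{-(1-\delta)N}.$$

The exponent $1-\delta$ cannot be replaced by a number greater than $1$: the configurations with increasing first coordinates form a set of size $O(N)$ and volume $1/N!$.

We use two published results.

**(A)** [12, Theorem 2.5] For fixed $d$, the geometric triangulations of convex $d$-balls in $\mathbb R^d$ with $n$ cells have at most $C^n$ combinatorial types.

**(B)** [13, Theorem 2] A subset of $\mathbb R^a$ defined by any number of polynomial equations and $b$ weak or strict inequalities, all of degree at most $D\ge2$, has at most $D(2D-1)^{a+b-1}$ connected components. In particular, a set of size at most $m$ has at most $(2d)^m$ components.

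For a subset $Y$ of a product indexed by $A$, write $Y_I$ for its projection to the factors in $I\subset A$. An empty product is a point of volume one. The following is a form of Vitushkin's estimate.

**Lemma 4** *Let $Y\subset[0,1]^A$ have size at most $m$, and let $G=\prod_{i\in A}(\theta_i+\rho\mathbb Z)$. The number of closed cubes of the grid $G$ meeting $Y$ is at most*

$$C^m\max_{I\subset A}|Y_I\cap G_I|.$$

*For some choice of the shifts $\theta_i$, it is at most $C^m\max_I\rho^{-|I|}\operatorname{vol}Y_I$.*

*Proof.* In each cube meeting $Y$, choose a face of least dimension meeting $Y$. Let $I$ be the set of coordinates constant on this face, and let $g\in Y_I\cap G_I$ be their value. The slice $Y\cap\{y_I=g\}$ meets the face but misses its relative boundary. Some component of the slice therefore lies in the relative interior of the face, and determines it. The face belongs to $2^{|I|}$ cubes. By (B), the number of cubes is at most

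$$(2d)^m\sum_{I\subset A}2^{|I|}|Y_I\cap G_I|.$$

Since $|A|\le m$, this gives the first bound. For uniform random shifts, the mean of $|Y_I\cap G_I|$ is $\rho^{-|I|}\operatorname{vol}Y_I$, which gives the second. ∎

We prove Theorem 3 by removing one coordinate of every point at a time. Distinctness does not survive this operation, so we work with a weaker property. Given $N$, call a set of configurations *$(\zeta,q)$-spread* if, in each of its configurations, any $\zeta N$ or more of the points occupy more than $q$ distinct places.

**Proposition 2** *For $0\le k\le d$ and $\delta\in(0,1)$ there are $\zeta,\Lambda>0$ such that the following holds. If $|A|\le N\le m$, $0<q\le N$, and $S\subset([0,1]^k)^A$ is $(\zeta,q)$-spread and has size at most $m$, then*

$$\operatorname{vol}S\le e^{\Lambda m}N^{\delta N}q^{-|A|}.\tag{2}$$

*Proof.* We may assume $S\ne\emptyset$ and $q>1$, so $N\ge2$. If $k=0$, all points coincide, so $|A|<\zeta N$. Taking $\zeta=\delta$ proves (2).

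Let $k\ge1$. Put

$$L=\lceil4/\delta\rceil,\qquad r=N^{1/L},\qquad\rho_j=r^{-j},\qquad\delta'=\delta/(2L).$$

Let $\zeta'$ be supplied by induction for $(k-1,\delta')$, and put $\zeta=\zeta'/(4L)$. Constants in $O(m)$ may depend on $d$ and $\delta$.

Write configurations as $(x,y)$, where $y\in[0,1]^A$ lists the last coordinates of the points. For $J\subset A$ and $x'\in([0,1]^{k-1})^J$, let

$$D_J(x')=\{y-y':(x',y),(x',y')\in S_J\}.$$

For $1\le j\le L$, let $B(J,j)$ be the Borel set of those $x'$ for which $D_J(x')$ fills at least a fraction $p=C_0^{-m}$ of $[-\rho_j,\rho_j]^J$. The constant $C_0=C_0(d)$ is fixed in the first step.

*Step 1: assigning a scale to each point.* We claim that for every $x$ whose fiber $F=\{y:(x,y)\in S\}$ is nonempty, there is a partition $A=A_1\cup\dots\cup A_{L+1}$, with empty parts allowed, such that

$$x_{A_j}\in B(A_j,j)\quad(1\le j\le L),\qquad \operatorname{vol}F\le\prod_{j=1}^{L+1}\rho_{j-1}^{|A_j|}.\tag{3}$$

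Set $I_{L+1}=A$. For $j=L,\dots,1$, choose $I_j$ to maximize $\rho_j^{-|I|}\operatorname{vol}F_I$ over $I\subset I_{j+1}$. The empty set shows that this maximum is at least one. Put $I_0=\emptyset$ and $A_j=I_j\setminus I_{j-1}$. Maximality gives

$$\operatorname{vol}F_{I_{j+1}}\le\rho_j^{|A_{j+1}|}\operatorname{vol}F_{I_j}.$$

Together with $\operatorname{vol}F_{I_1}\le1$, this proves the volume bound in (3).

By maximality and Lemma 4, the set $F_{I_j}$ is covered by at most $C^m\rho_j^{-|I_j|}\operatorname{vol}F_{I_j}$ cubes of side $\rho_j$. It therefore fills a fraction at least $C^{-m}$ of one of them. Its projection $F_{A_j}$ fills at least the same fraction of the projected cube. Subtracting a point of $F_{A_j}$ in that cube shows that $x_{A_j}\in B(A_j,j)$ with $C_0=2C$.

*Step 2: bounding $B(J,j)$.* Put $q_j=q\rho_{j+1}/2$. We show that

$$\operatorname{vol}B(J,j)\le e^{O(m)}N^{\delta'N}q_j^{-|J|}.\tag{4}$$

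We may assume $q_j>1$. Let $\ell=\lceil3/\zeta\rceil$, draw $w_1,\dots,w_\ell$ independently and uniformly from $[-\rho_j,\rho_j]^J$, and define

$$S(w)=\{x':w_1,\dots,w_\ell\in D_J(x')\}.$$

This set is described by $2\ell$ copies of the system for $S$ and linear equations, so it has size at most $2\ell m$. It contains any given point of $B(J,j)$ with probability at least $p^\ell$.

We bound the probability that $S(w)$ is not $(\zeta',q_j)$-spread. In that event there is a set $I\subset J$ with $|I|\ge\zeta'N$, partitioned into at most $q_j$ blocks, such that some $x'\in S(w)$ is constant on each block. There are at most $(N+1)^N$ choices of a partitioned subset. Fix one, and put

$$Y=\{y_I:(x,y)\in S,\ x\text{ is constant on each block}\}.$$

This set has size at most $m$ and does not depend on $w$. The event in question requires $(w_a)_I\in Y-Y$ for every $a=1,\dots,\ell$.

The grid $\rho_{j+1}\mathbb Z$ has at most $2/\rho_{j+1}=q/q_j\le N$ values in $[0,1]$. A point of $Y$ has fewer than $\zeta N$ coordinates on this grid. Otherwise, $\zeta N$ or more points of a configuration in $S$ would occupy at most $q_j(q/q_j)=q$ places. Lemma 4 therefore covers $Y$ by at most $C^mN^{\zeta N}$ cubes of side $\rho_{j+1}$. The square of that number of cubes, of side $2\rho_{j+1}$, covers $Y-Y$. Hence

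$$\Pr\{(w_a)_I\in Y-Y\}\le C^{2m}N^{2\zeta N}r^{-|I|}\le C^{2m}N^{-2\zeta N}.$$

If $(C^2C_0)^m>N^{\zeta N}$, then $N^N\le e^{O(m)}$ and (4) is trivial. Otherwise the last probability is at most $pN^{-\zeta N}$. The probability that $S(w)$ is not spread is then at most

$$(N+1)^Np^\ell N^{-\zeta\ell N}\le p^\ell/2.$$

When $S(w)$ is spread, the induction hypothesis bounds its volume. Taking the expected volume of $S(w)\cap B(J,j)$ gives

$$p^\ell\operatorname{vol}B(J,j)\le e^{O(m)}N^{\delta'N}q_j^{-|J|}+\tfrac12p^\ell\operatorname{vol}B(J,j).$$

Since $p^{-\ell}=e^{O(m)}$, this proves (4).

*Step 3: integration.* By (3) and Fubini's theorem,

$$\operatorname{vol}S\le\sum_{A_1,\dots,A_{L+1}}\rho_L^{|A_{L+1}|}\prod_{j=1}^L\rho_{j-1}^{|A_j|}\operatorname{vol}B(A_j,j).$$

We have $\rho_L=1/N\le1/q$ and $\rho_{j-1}/q_j=2r^2/q$. Thus (4) gives

$$\operatorname{vol}S\le(L+1)^Ne^{O(m)}N^{L\delta'N}(2r^2)^Nq^{-|A|}.$$

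Since $L\delta'=\delta/2$, $r^2\le N^{\delta/2}$ and $N\le m$, this is (2). ∎

*Proof of Theorem 3.* Apply Proposition 2 with $k=d$, with $\delta/2$ in place of $\delta$, and with $q=N^{1-\delta/2}$. For large $N$ we have $q<\zeta N$, so distinctness makes $S$ spread. Since $m\ge N$, the remaining values of $N$ are covered by increasing $\Lambda$. ∎

Approximate fitting calls for a bound on neighborhoods as well. For an integer $r\ge1$, let $S^{(r)}$ be the set of configurations that differ from some member of $S$ by at most $1/r$ in every coordinate.

**Lemma 5** *If $S$ is as in Theorem 3 and $(r+1)^d\le N/2$, then $\operatorname{vol}S^{(r)}\le C^mr^{-N/2}$.*

*Proof.* In a configuration of distinct points, at most $(r+1)^d$ points have all their coordinates in $r^{-1}\mathbb Z$. So at most $dN-N/2$ of the $dN$ coordinates lie on that grid. By Lemma 4, at most $C^m(r+1)^{dN-N/2}$ cubes of side $1/r$ cover $S$. Tripling their sides covers $S^{(r)}$. ∎

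We now connect these estimates to homeomorphisms.

**Lemma 6** *For all $n,N$ there is a family $\mathcal S(n,N)$ of at most $e^{C(n+N)}$ subsets of $\mathcal I^N$ with the following properties. Each has size at most $C(n+N)$ and contains only configurations of distinct points. If $h\in$ PLH has $\#h\le n$ and $x_1,\dots,x_N$ are distinct, then there are a permutation $\pi$ and sets $S,S'\in\mathcal S(n,N)$ with*

$$(x_{\pi(i)})_i\in S,\qquad(h(x_{\pi(i)}))_i\in S'.$$

*Proof.* For each combinatorial type of triangulation with at most $n$ cells, fix an abstract complex $T$ and an ordering of its $O(n)$ nonempty faces. A set in the family is specified by:

- one such complex $T$;
- a nondecreasing list $\tau_1,\dots,\tau_N$ of its faces;
- an open face of $\mathcal I$ for each vertex and an orientation for each cell, all attained together by some realization of $T$ as a triangulation of $\mathcal I$.

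By (A), there are at most $e^{C(n+N)}$ choices.

The set consists of the configurations $\xi_i=\sum_{v\in\tau_i}\lambda_{iv}p_v$ subject to the following conditions. The vertex positions $p_v$ lie in the specified faces and give the specified orientations. The weights $\lambda_{iv}$ are positive and sum to one for each $i$. Finally, for some real numbers $a_v$,

$$\sum_v a_v\lambda_{iv}<\sum_v a_v\lambda_{i+1,v}\qquad\text{whenever }\tau_i=\tau_{i+1}.\tag{5}$$

This system has $O(n+N)$ variables and inequalities, and degree at most $d$. By Lemma 1, the positions $p_v$ realize $T$ as a triangulation. Points in different open faces are distinct, and (5) separates points in the same face.

Given $h$, take a triangulation with $\#h$ cells on which it is affine. Sort the $x_i$ by the open simplex containing them, and break ties by a generic linear function of their barycentric coordinates. This gives $\pi$ and $S$. The image triangulation has the same combinatorial type, and $h$ preserves barycentric coordinates. The same ordering therefore gives $S'$. ∎

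Both lower bounds start from one observation. Put $M=\lceil N/2\rceil$, and let the integer $r\ge1$ satisfy

$$2\epsilon\le1/r,\qquad(r+1)^d\le M/2.\tag{6}$$

If $\#h\le n$ and $\operatorname{err}(h,\mathcal Z)\le\epsilon$, then at least $M$ pairs are fitted within $2\epsilon$. Lemma 6 then implies:

$(*)$ *For some $S,S'\in\mathcal S(n,M)$, some ordered list of $M$ of the pairs has its inputs in $S$ and its outputs in $S'^{(r)}$.*

*Proof of Theorem 1.* If $R=N$, the upper bound is Proposition 1 with $K=N$. Otherwise, round the outputs by at most $\epsilon/2$ to an interior grid with at most $(C/\epsilon)^d$ points, and apply Proposition 1 with $\eta=\epsilon/2$.

For the lower bound, take $r=\lfloor R^{1/(2d)}\rfloor$, which satisfies (6) when $R_0$ is large. Fix $N$ distinct interior inputs on a line, and draw the outputs independently and uniformly from $\mathcal I$. This is almost surely a data set, so $(*)$ holds almost surely for $n=n_d(N,\epsilon)$.

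For each $S$, the configurations in $S$ that lie on our line form a set with at most $e^{C(n+N)}$ components, by (B). The order of the points along the line is constant on each component. Hence any $M$ of the inputs have at most $e^{C(n+N)}$ orderings that belong to $S$. Summing over $S$, $S'$ and the at most $2^N$ subsets, and using Lemma 5 for the outputs, we obtain

$$1\le e^{C(n+N)}r^{-N/4}.$$

Thus $n\ge N\log r/(4C)-N$, which is at least $cN\log R$ when $R_0$ is large. ∎

*Proof of Theorem 2.* Decreasing $\gamma$ strengthens the assertion, so assume $\gamma\le1/(2d)$. Put $\epsilon=N^{-\gamma}$ and $r=\lfloor N^\gamma/2\rfloor$. For large $N$, (6) holds and $r\ge N^\gamma/4$.

There are at most $N^M$ ordered lists, and each has joint density at most $\beta^M$. Apply Theorem 3 with $\delta=\gamma/4$ to the inputs and Lemma 5 to the outputs. For some $\Lambda=\Lambda(d,\gamma)\ge1$,

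$$\begin{aligned}
\Pr(*)&\le(\beta N)^M\sum_S\operatorname{vol}S\,\sum_{S'}\operatorname{vol}S'^{(r)}\\
&\le\beta^Ne^{\Lambda(n+N)}N^{\gamma M/4}N^{-\gamma M/2}\\
&\le\beta^Ne^{\Lambda(n+N)}N^{-\gamma N/8}.
\end{aligned}$$

Take $c=\gamma/(32\Lambda)$ and $n=\lfloor cN\log N\rfloor$. For large $N$ the probability is at most $N^{-\gamma N/16}\le N^{-cN}$. ∎

### 2.4 Analytical Results for the Approximation Problem

The map of §2.2 is accurate only near the data. When the target can be sampled on a grid, we can first compress most of each grid cube to a neighborhood of one input, at the cost of a constant factor. This gives accuracy in mean square over the whole domain. For comparison, unconstrained interpolation of an $\alpha$-Hölder map on a uniform mesh with $n$ cells has error $O(n^{-\alpha/d})$.

**Theorem 4** *Let $d\ge3$, $H>0$ and $0<\alpha\le1$. Suppose $f:\mathcal I\to\mathcal I$ satisfies $|f(x)-f(x')|\le H|x-x'|^\alpha$. For every $n\ge n_0(d)$ there is $h\in$ PLH, fixing the boundary, with $\#h\le n$ and*

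$$\|h-f\|_{L_2(\mathcal I)}\le CH\Big(\frac{\log n}{n}\Big)^{\alpha/d}.$$

*Proof.* Cut $\mathcal I$ into $N=k^d$ equal cubes. Choose $f_0$ constant on each, with interior values and $|f-f_0|\le CHk^{-\alpha}$. It suffices to show that $f_0$ is an $L_2$ limit of maps in PLH that fix the boundary and have at most $CN\log2N$ cells. We then take the largest $k$ allowed by $n$.

Let $B=\{z\le1/3\}\subset\mathcal I$, and let $\Phi_0:\mathcal I\to B$ divide $z$ by three. Cut $B$ perpendicularly to the first axis into $k^j$ equal *slabs of order $j$*. For $1\le j<d$, let $\Phi_j$ act on each slab of order $j$, rescaled to the unit cube, by

$$(\xi_1,\dots,\xi_d)\mapsto(\xi_2,\dots,\xi_d,\xi_1),$$

with the last entry replaced by $1-\xi_1$ if needed to preserve orientation. These maps are defined almost everywhere and preserve volume on $B$. Each brings the next original coordinate into first position. It follows that $\Phi_{d-1}\circ\dots\circ\Phi_0$ carries the $N$ grid cubes onto the $N$ slabs of order $d$, up to null sets.

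Let $x_i$ be the center of the $i$th such slab, and let $y_i$ be the value of $f_0$ on the corresponding cube. Run the Merge Algorithm on these pairs. The inputs need no adjustment in step 1, and we place the cuts of level $0$ at the slab boundaries. The resulting map $g$ is affine on a triangulation with at most $CN\log2N$ cells in which every slab is a subcomplex.

By Lemma 2(a), there is a simple map $G_0$ agreeing with $\Phi_0$ outside a set of arbitrarily small measure. For $1\le j<d$, Lemma 2(c) gives a map $G_j$ agreeing with $\Phi_j$ on all but an arbitrarily small part of $B$. It is composed of one simple map supported in the interior of each slab of order $j$. In the same way, Lemma 2(a) gives $G_d$, which sends all but an arbitrarily small part of each slab of order $d$ into an arbitrarily small neighborhood of its center. Choose first the tolerance $\eta$ for $g$, and then these maps. The composition

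$$h=g\circ G_d\circ\dots\circ G_0$$

can then be made arbitrarily close to $f_0$ in measure, and hence in $L_2$.

It remains to count cells. No cell of the triangulation for $g$ meets the interiors of two slabs of order $d$. Lemma 3 gives a subdivision, larger by at most a factor $C$, on which $G_d^{-1}$ is also affine. Its image under $G_d^{-1}$ is a triangulation for $g\circ G_d$ in which the slabs of order $d-1$ are still subcomplexes. Repeat for $G_{d-1},\dots,G_1$, and apply (1) to $G_0$. This gives $\#h\le CN\log2N$, independently of all the tolerances. ∎

## 3 Conclusion

In every fixed dimension at least three, interpolating $N$ pairs by a homeomorphism of the cube takes order $N\log N$ simplices of a triangulation. This holds in the worst case and, with high probability, for samples from any bounded joint density. Together with the planar results [4, 5], it determines the worst case cost of interpolation in every dimension $d\ge2$. The observation in [1] that invertible approximants give up little accuracy also has a counterpart for $d\ge3$: on Hölder self-maps of the cube, in mean square, they come within a logarithm of the rate of unconstrained interpolation on a uniform mesh.

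Several matters remain open. We have not shown that the logarithm in Theorem 4 is necessary. Theorem 2 treats polynomially small errors, and for larger errors we have a matching lower bound only in the worst case. Finally, the constants grow rapidly with $d$, and the construction uses very thin cells. The capacity of PLH under a bound on the Lipschitz constants of the map and its inverse would be the natural next question for applications.
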